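# A convexity proof that piecewise-linear recurrent neural networks generate prescribed sequences of bipolar vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous-time recurrent neural network with a saturating piecewise-linear activation function can be made to output a prescribed sequence of bipolar vectors. Takahashi, Yamakawa, Minetoma, Nishi and Migita proved that a system of linear inequalities in the parameters guarantees this. This paper gives a short proof of their theorem. First, the state during each transition is written as a convex combination of three points. The inequalities place these points in a convex set on which every neuron except the switching one is saturated, and the theorem follows in all dimensions at once. Next, the same formula is applied to periodic sequences in which every neuron switches. The trajectories are shown to converge to one limit cycle with no further condition on the parameters.

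*Keywords:* Recurrent neural network; Piecewise-linear activation function; Bipolar vector; Convex combination; Limit cycle

## 1. Introduction

Recurrent neural networks (RNNs) can store sequences of patterns as well as single patterns, and choosing weights that produce a given sequence is an old problem. Amari studied it for discrete-time networks of threshold elements (Amari, 1972). Yoneyama et al. treated continuous-time networks with the sign activation function by linear programming (Yoneyama et al., 2001). The continuous activation function of cellular neural networks (Chua & Yang, 1988) brings an extra difficulty. A neuron needs a positive time to reverse its output, and during that time it may pull other neurons out of saturation.

Takahashi et al. overcame this difficulty for networks whose self-connection weights equal 2. Their main theorem gives linear inequalities under which the network generates a prescribed sequence of bipolar vectors (Takahashi et al., 2023, Theorem 1). It extends their conference work on periodic sequences (Takahashi & Minetoma, 2008; Takahashi et al., 2005). Their proof, the only one known to us, consists of five lemmas. One trajectory of a two-neuron network is computed, and its monotonicity is examined in three cases according to the sign of a weight. The other trajectories are controlled by the fact that trajectories in the plane cannot cross. Changes of variables then cover the other sign patterns, and an argument by contradiction reduces $n$ neurons to two.

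This paper makes two contributions. First, we prove the theorem at full strength from one short lemma, which needs no case distinction, comparison of trajectories or reduction to the plane. The only outside fact it uses is uniqueness of solutions of a Lipschitz differential equation. Second, as a by-product, we prove convergence to a single limit cycle in the periodic case. Takahashi et al. (2023) proved this for $n=2$, and for $n\ge3$ when a computed bound is less than 1, and they raised the possibility that it always holds.

Several ingredients come from earlier work. Takahashi et al. (2023) also argue one transition at a time and solve the equations explicitly in each region. The vectors $\boldsymbol C$ and $\boldsymbol D$ below, and the endpoints of our curves (4) and (5), appear in their Lemmas 9 and 11, which are derived after their theorem and rely on it. Our observation is that the solution at *intermediate* times can be regrouped as a convex combination, and that this proves the theorem itself.

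Straight-line motion as in (4) is standard for networks with step activation functions, known as Glass networks. For those networks, the method of studying fractional-linear return maps by Perron–Frobenius theory is due to Glass and Pasternack (1978). Edwards (2019) summarizes the theory, including the expression of the period as the logarithm of an eigenvalue, and Vo (2023) extends it to several thresholds per variable. Section 4 carries this method over to the present model.

In what follows, a vector is called bipolar if all its entries are $\pm1$. A vector or matrix is called positive (nonnegative) if all its entries are positive (nonnegative). A dot denotes differentiation with respect to time.

## 2. Network model and problem statement

The model is

$$\dot{\boldsymbol x}=-\boldsymbol x+\boldsymbol W\boldsymbol f(\boldsymbol x)+\boldsymbol b, \tag{1}$$

where $\boldsymbol x,\boldsymbol b\in\mathbb R^n$, the map $\boldsymbol f$ applies $f(x)=(|x+1|-|x-1|)/2$ to each entry, and $\boldsymbol W=[w_{ij}]$ satisfies

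$$w_{ii}=2,\qquad i=1,\dots,n. \tag{2}$$

The right-hand side of (1) is globally Lipschitz, so each initial state $\boldsymbol x^0$ determines a unique trajectory $\boldsymbol\phi(t,\boldsymbol x^0)$. For $\boldsymbol v\in\{-1,0,1\}^n$, let

$$\mathcal R_{\boldsymbol v}:=\{\boldsymbol x\mid v_ix_i\ge1\text{ if }v_i\ne0,\ \ |x_i|<1\text{ if }v_i=0\}.$$

For a bipolar vector $\boldsymbol\alpha$, the region $\mathcal R_{\boldsymbol\alpha}$ is the set of states whose output $\boldsymbol f(\boldsymbol x)$ equals $\boldsymbol\alpha$.

Let $S=\{\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^m\}$ be a sequence of bipolar vectors in which $\boldsymbol\alpha^{k+1}$ is obtained from $\boldsymbol\alpha^k$ by reversing the $i_k$-th entry. The network *generates* $S$ if every trajectory starting in $\mathcal R_{\boldsymbol\alpha^0}$ runs through

$$\mathcal R_{\boldsymbol\alpha^0},\ \mathcal R_{(\boldsymbol\alpha^0+\boldsymbol\alpha^1)/2},\ \mathcal R_{\boldsymbol\alpha^1},\ \dots,\ \mathcal R_{(\boldsymbol\alpha^{m-1}+\boldsymbol\alpha^m)/2},\ \mathcal R_{\boldsymbol\alpha^m}$$

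in this order, in finite time, and without entering another region on the way. The problem is to find conditions on $\boldsymbol W$ and $\boldsymbol b$ that ensure this.

## 3. Analysis

### 3.1. One transition

The following lemma contains all the work.

**Lemma 1.** *Let $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ be bipolar vectors that differ exactly in the $p$-th entry, and put*

$$\boldsymbol\beta:=(\boldsymbol\alpha+\boldsymbol\alpha')/2,\qquad \boldsymbol C:=\boldsymbol W\boldsymbol\alpha+\boldsymbol b,\qquad \boldsymbol D:=\boldsymbol W\boldsymbol\beta+\boldsymbol b.$$

*Suppose that*

$$\alpha_pC_p<1,\qquad \alpha_iC_i>1\ \text{ and }\ \alpha_iD_i\ge1\quad(i\ne p). \tag{3}$$

*Then for every $\boldsymbol x^0\in\mathcal R_{\boldsymbol\alpha}$ there are times $0\le t_1<t_2<\infty$ such that $\boldsymbol\phi(t,\boldsymbol x^0)$ lies in $\mathcal R_{\boldsymbol\alpha}$ for $0\le t\le t_1$, in the interior of $\mathcal R_{\boldsymbol\beta}$ for $t_1<t<t_2$, and in $\mathcal R_{\boldsymbol\alpha'}$ for $t=t_2$.*

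**Proof.** The convex set $K:=\{\boldsymbol x\mid\alpha_ix_i\ge1\text{ for all }i\ne p\}$ contains $\boldsymbol x^0$ and $\boldsymbol D$, and has $\boldsymbol C$ in its interior. Hence the curve

$$e^{-t}\boldsymbol x^0+(1-e^{-t})\boldsymbol C \tag{4}$$

stays in $K$. Since $\alpha_pC_p<1\le\alpha_px_p^0$, there is a first time $t_1\ge0$ at which it reaches a point $\boldsymbol x^1$ with $x^1_p=\alpha_p$. Until then it lies in $\mathcal R_{\boldsymbol\alpha}$, where (1) reads $\dot{\boldsymbol x}=-\boldsymbol x+\boldsymbol C$, so it is the trajectory.

Now measure time from $t_1$. Put $\kappa:=(1-\alpha_pC_p)/2>0$ and $\theta:=\kappa(e^t-1)$, and for $0\le\theta\le1$ define

$$\boldsymbol x(t):=e^{-t}\boldsymbol x^1+(1-e^{-t})\big[(1-\theta)\boldsymbol C+\theta\boldsymbol D\big]. \tag{5}$$

This convex combination lies in $K$, and in the interior of $K$ when $0<\theta<1$. We have $\alpha_pC_p=1-2\kappa$, and (2) gives $\alpha_p(D_p-C_p)=-2$. As $\kappa+\theta=\kappa e^t$, it follows that

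$$\alpha_px_p(t)=1-2(1-e^{-t})(\kappa+\theta)=1-2\theta. \tag{6}$$

Therefore $\boldsymbol f(\boldsymbol x(t))=\boldsymbol\alpha+2\theta(\boldsymbol\beta-\boldsymbol\alpha)$. Differentiating $e^t\boldsymbol x(t)=\boldsymbol x^1+(e^t-1)\boldsymbol C+\kappa(e^t-1)^2(\boldsymbol D-\boldsymbol C)$, we get

$$\dot{\boldsymbol x}+\boldsymbol x=\boldsymbol C+2\theta(\boldsymbol D-\boldsymbol C)=\boldsymbol W\boldsymbol f(\boldsymbol x)+\boldsymbol b.$$

So (5) is the trajectory from $\boldsymbol x^1$. By (6), it lies in the interior of $\mathcal R_{\boldsymbol\beta}$ for $0<\theta<1$ and in $\mathcal R_{\boldsymbol\alpha'}$ for $\theta=1$. □

In geometric terms, the whole transition takes place in the triangle with vertices $\boldsymbol x^0$, $\boldsymbol C$ and $\boldsymbol D$.

Formula (5) can be found as follows. On the time scale $s=e^t$, equation (1) becomes $d(s\boldsymbol x)/ds=\boldsymbol W\boldsymbol f(\boldsymbol x)+\boldsymbol b$, so the state depends on the past output only through its average. Because $w_{pp}=2$, the output moves from $\boldsymbol\alpha$ to $\boldsymbol\alpha'$ at constant speed on this scale. Its average moves half as fast and gets only as far as $\boldsymbol\beta$. This is why (3) needs conditions at $\boldsymbol\alpha$ and $\boldsymbol\beta$ but none at $\boldsymbol\alpha'$.

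**Example 1.** Take the two-neuron network of Takahashi et al. (2023), with $w_{12}=-1.6$, $w_{21}=1.7$ and $\boldsymbol b=(-0.5,0.5)$. For $\boldsymbol\alpha=(1,1)$ and $p=1$, we have $\boldsymbol C=(-0.1,4.2)$, $\boldsymbol D=(-2.1,2.5)$ and $\kappa=0.55$. Both points lie in $K=\{x_2\ge1\}$. By (5), the trajectory from $(1,1)$ enters $\mathcal R_{(-1,1)}$ at time $\ln(31/11)$, at the point $(-1,61/31)$.

### 3.2. General sequences

Applying Lemma 1 repeatedly gives the main theorem.

**Theorem 1** (Takahashi et al., 2023). *Let $S$ be as in Section 2. The network (1)–(2) generates $S$ if, for $k=0,\dots,m-1$,*

$$\alpha^k_{i_k}\Big(\sum_{j\ne i_k}w_{i_kj}\alpha_j^k+b_{i_k}\Big)<-1, \tag{7}$$

$$\alpha^k_i\Big(\sum_{j\ne i}w_{ij}\alpha_j^k+b_i\Big)>-1\qquad(i\ne i_k), \tag{8}$$

$$\alpha^k_i\Big(\sum_{j\ne i,i_k}w_{ij}\alpha_j^k+b_i\Big)\ge-1\qquad(i\ne i_k). \tag{9}$$

**Proof.** Take $\boldsymbol\alpha=\boldsymbol\alpha^k$ and $p=i_k$. By (2), the left-hand sides of (7)–(9) are $\alpha_pC_p-2$, $\alpha_iC_i-2$ and $\alpha_iD_i-2$, so these inequalities are exactly (3). Apply Lemma 1 for $k=0,\dots,m-1$ in turn. □

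The original statement also asks that the vectors of $S$ be distinct, except possibly the first and the last. The proof does not use this.

## 4. Convergence of trajectories for periodic sequences

The proof of Theorem 1 is complete. We now show that (4) and (5) also determine the long-term behavior, under the same standing assumption as in Section 6 of Takahashi et al. (2023).

**Assumption 1.** The vectors $\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^{m-1}$ are distinct and $\boldsymbol\alpha^m=\boldsymbol\alpha^0$. Each of $1,\dots,n$ occurs among $i_0,\dots,i_{m-1}$. Inequalities (7)–(9) hold for $k=0,\dots,m-1$.

### 4.1. Linear form of a transition

Extend $\boldsymbol\alpha^k$ and $i_k$ periodically in $k$. Let $\boldsymbol C^k$, $\boldsymbol D^k$ and $\kappa_k$ be the quantities of Lemma 1 and its proof for $\boldsymbol\alpha=\boldsymbol\alpha^k$ and $p=i_k$, and put

$$c_i^k:=\alpha_i^kC_i^k-1,\qquad d_i^k:=\alpha_i^kD_i^k-1.$$

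Then $c_{i_k}^k=-2\kappa_k$, while $c_i^k>0$ and $d_i^k\ge0$ for $i\ne i_k$.

Given $\boldsymbol x^0\in\mathcal R_{\boldsymbol\alpha^0}$, let $\tau_0=0$, and let $\tau_k$ be the time at which the trajectory has completed $k$ transitions. Define the nonnegative vector $\boldsymbol z^k=(z_0^k,z_1^k,\dots,z_n^k)$ by

$$z_0^k:=e^{\tau_k},\qquad z_i^k:=e^{\tau_k}\big(\alpha_i^k\phi_i(\tau_k,\boldsymbol x^0)-1\big)\quad(i=1,\dots,n).$$

In these coordinates, each transition is linear.

**Lemma 2.** *We have $\boldsymbol z^{k+1}=\boldsymbol M_k\boldsymbol z^k$, where the nonnegative matrix $\boldsymbol M_k$ is defined, with $\Delta:=z_{i_k}/(2\kappa_k)$, by*

$$(\boldsymbol M_k\boldsymbol z)_i=\begin{cases}(1+1/\kappa_k)(z_0+\Delta),&i=0,\\ 0,&i=i_k,\\ z_i+c_i^k\Delta+d_i^k(z_0+\Delta)/\kappa_k,&\text{otherwise.}\end{cases} \tag{10}$$

**Proof.** See Appendix A.1.

### 4.2. Convergence to a limit cycle

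The next result contains Propositions 4 and 5 of Takahashi et al. (2023), and shows that the numerical test in the latter can be omitted.

**Proposition 1.** *Under Assumption 1, all trajectories starting in $\mathcal R_{\boldsymbol\alpha^0}$ converge to one and the same closed orbit. Its period is $\ln r$, where $r$ is the spectral radius of $\boldsymbol M:=\boldsymbol M_{m-1}\cdots\boldsymbol M_0$.*

**Proof.** See Appendix A.2.

## 5. Conclusions

We have reproved the sequence generation theorem of Takahashi et al. by writing the state as a convex combination of three points. Their inequality (7) makes the chosen neuron switch, and (8) and (9) put the points $\boldsymbol C$ and $\boldsymbol D$ where all other neurons are saturated. The same formula turns each transition into a nonnegative matrix, which yields convergence to a single limit cycle in the periodic case. Both arguments use the value 2 of the self-connection weights through (6), and other values are not treated here.

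## Appendix. Proofs

### A.1. Proof of Lemma 2

Let $t$ be the time elapsed since $\tau_0$, and follow the quantities $Z_i:=e^t(\alpha_i^k\phi_i(t,\boldsymbol x^0)-1)$ for $\tau_k\le t\le\tau_{k+1}$. Write $\boldsymbol z=\boldsymbol z^k$.

During the stage (4), the increment of $e^t\boldsymbol\phi$ is $\boldsymbol C^k$ times the increment of $e^t$. Hence the increment of $Z_i$ is $c_i^k$ times that of $e^t$. The stage ends when $Z_{i_k}=0$. Since $c_{i_k}^k=-2\kappa_k$, this happens when $e^t$ has grown from $z_0$ to $z_0+\Delta$.

The stage (5) ends at $\theta=1$, so it multiplies $e^t$ by $1+1/\kappa_k$. This is an increment of $(z_0+\Delta)/\kappa_k$. By (5) with $\theta=1$, the total increment of $e^t\boldsymbol\phi$ is $\boldsymbol D^k$ times this amount, and so that of $Z_i$ is $d_i^k$ times this amount.

For $i\ne i_k$ we have $\alpha_i^{k+1}=\alpha_i^k$, so $z_i^{k+1}$ is the final value of $Z_i$. Finally, $z_{i_k}^{k+1}=0$ by (6). □

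### A.2. Proof of Proposition 1

We use the Perron–Frobenius theorem in the following form (Horn & Johnson, 2013, Section 8.5). If a nonnegative square matrix $\boldsymbol A$ has a positive power, then its spectral radius $r$ is positive, and $r^{-l}\boldsymbol A^l\to\boldsymbol v\boldsymbol u^{\mathrm T}$ as $l\to\infty$ for some positive vectors $\boldsymbol u,\boldsymbol v$ with $\boldsymbol A\boldsymbol v=r\boldsymbol v$.

We first note that $i_{k+1}\ne i_k$. Otherwise the left-hand sides of (7) for $k$ and $k+1$ would be negatives of each other and both less than $-1$. Also, $2\boldsymbol D^k=\boldsymbol C^k+\boldsymbol C^{k+1}$ gives

$$2d_i^k=c_i^k+c_i^{k+1}\qquad(i\ne i_k). \tag{11}$$

Let $q:=i_{m-1}$. Row $q$ of $\boldsymbol M$ is zero, so deleting row and column $q$ leaves a nonnegative matrix $\boldsymbol A$ with the same spectral radius $r$. For $l\ge1$, let $\boldsymbol y^l$ be $\boldsymbol z^{lm}$ with its zero entry $z_q^{lm}$ deleted. Then $\boldsymbol y^{l+1}=\boldsymbol A\boldsymbol y^l$, and $\boldsymbol y^1$ is nonnegative with $y_0^1>0$. We claim that there is a nonnegative $\boldsymbol v$, independent of $\boldsymbol x^0$, such that

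$$\boldsymbol A\boldsymbol v=r\boldsymbol v,\qquad v_0=1,\qquad r^{-l}\boldsymbol y^l\to\gamma\boldsymbol v\ \text{ for some }\gamma=\gamma(\boldsymbol x^0)>0. \tag{12}$$

Suppose first that $d_j^h>0$ for some $h\in\{0,\dots,m-1\}$ and $j\ne i_h$. For nonnegative $\boldsymbol z$, formula (10) shows the following.

1. If $z_i>0$ and $i\ne i_k$, then $(\boldsymbol M_k\boldsymbol z)_i>0$. This includes $i=0$.
2. If $z_{i_k}>0$, then every entry of $\boldsymbol M_k\boldsymbol z$ except entry $i_k$ is positive. In particular entry $i_{k+1}$ is positive, so the same situation recurs at every later step.

Apply $\boldsymbol M_0,\boldsymbol M_1,\dots$ successively to a nonzero nonnegative vector. By these two facts, once some entry with index in $\{1,\dots,n\}$ is positive, there is always such an entry. There is one after $m$ steps, because a positive entry $0$ persists and makes entry $j$ positive at step $h$. Every neuron switches during the next $m$ steps, so the situation of the second fact arises. After $2m$ steps, all entries except entry $q$ are therefore positive. Thus $\boldsymbol A^2$ is positive, and the Perron–Frobenius theorem gives (12).

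Suppose next that $d_i^k=0$ for all $k$ and all $i\ne i_k$. By (11), a neuron $i\notin\{i_0,i_1\}$ would have $d_i^0>0$. So $n=2$, the two neurons switch alternately, and (11) gives $c_{i_{k+1}}^k=2\kappa_{k+1}$. If $z_{i_{k-1}}=0$, then (10) yields

$$(\boldsymbol M_k\boldsymbol z)_{i_{k+1}}=(\kappa_{k+1}/\kappa_k)\,z_{i_k}.$$

These factors multiply to 1 over a period, so

$$\boldsymbol A=\begin{bmatrix}r&a\\0&1\end{bmatrix},\qquad r=\prod_{k=0}^{m-1}\Big(1+\frac1{\kappa_k}\Big)>1,\qquad a\ge0.$$

The first row of $r^{-l}\boldsymbol A^l$ tends to $[\,1\ \ a/(r-1)\,]$ and the second tends to zero. Hence (12) holds with $\boldsymbol v=(1,0)$.

Now set $v_q:=0$ and define $\boldsymbol x^*\in\mathcal R_{\boldsymbol\alpha^0}$ by $x_i^*:=\alpha_i^0(1+v_i)$. For this initial state, $\boldsymbol z^0=\boldsymbol v$ and $\boldsymbol z^m=r\boldsymbol v$. Its trajectory therefore returns to $\boldsymbol x^*$ after one passage through $S$, at time $\ln r$. For an arbitrary $\boldsymbol x^0\in\mathcal R_{\boldsymbol\alpha^0}$, (12) gives

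$$\tau_{lm}-l\ln r\to\ln\gamma,\qquad \boldsymbol\phi(\tau_{lm},\boldsymbol x^0)\to\boldsymbol x^*.$$

In particular, the times $\tau_{lm}$ tend to infinity with bounded gaps. By continuous dependence on initial states over bounded time intervals, the distance from $\boldsymbol\phi(t,\boldsymbol x^0)$ to the closed orbit through $\boldsymbol x^*$ tends to zero. □
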